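# The Price of Reducing Hyperspectral Data to $r$ Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many unmixing methods begin by mapping a hyperspectral image with $r$ endmembers linearly to $r$ bands. A recent data-reduced self-dictionary method of Mizutani does so, whereas its supporting theorem concerns the unreduced image. That theorem depends on the ratio of the $L_1$ noise level to a conditioning parameter $\rho$. We ask how much this ratio must grow under the best possible reduction to $r$ bands. For fixed $\rho$, we prove that the worst-case growth is $r^{1/2-\Theta(\rho)}$. Weighted least squares achieves the upper bound. The lower bound holds for every linear reduction, and it implies that pixels with no material in common can become identical at a noise level that tends to zero with $r$. In the language of Banach spaces, the largest relative projection constant of a $K$-isomorphic copy of $\ell_1^r$ in $L_1$ is $r^{1/2-\Theta(1/K)}$. Bourgain proved in 1981 that it can be unbounded.

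## 1. Introduction

A hyperspectral image can be made smaller by discarding pixels or by combining spectral bands. The REDIC method of Mizutani [13] does both. It uses a truncated singular value decomposition (SVD) to replace the $d$ bands by $r$ linear combinations, where $r$ is the number of endmembers. It then discards pixels that are conical combinations of others, and solves a linear program with an $L_1$ objective on the smaller data. The effect of discarding pixels is analyzed in [13]. This paper studies the effect of combining bands.

### Signal Model

We use the model of [13]. An image is a matrix
$$A=WH+V\in\mathbb R^{d\times n},$$
where $W\in\mathbb R^{d\times r}$ and $H\in\mathbb R^{r\times n}$ are nonnegative and have unit column sums. We call any such $W$ an *endmember matrix*. The columns of $H$ are *abundance vectors*, and all $r$ unit vectors occur among them. Each column of the noise $V$ has $L_1$ norm at most $\epsilon$. The conditioning of $W$ is measured by
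$$\rho(W)=\min_{\|x\|_1=1}\|Wx\|_1\in[0,1].$$

### Motivation and Research Question

The main theorem of [13] assumes $\epsilon/\rho(W)<1/9$. It states that every set of columns generating $\operatorname{cone}(A)$ contains, for each endmember, a column within $L_1$ distance $(9/\rho(W)+1)\epsilon$ of it. The guarantee does not depend on $r$.

REDIC, however, works with $BA=(BW)H+BV$ for a matrix $B\in\mathbb R^{r\times d}$. For these data, the ratio of noise to conditioning is $\|BV\|_1/\rho(BW)$. In the Euclidean norm no loss is necessary, because we can project orthogonally onto the range of $W$. The $L_1$ norm offers no such projection. This leads to our question.

*If $W$ is well conditioned, does some linear reduction to $r$ bands preserve the ratio of noise to conditioning, up to a factor independent of $r$? If not, how large is the unavoidable loss?*

### Contributions

First, we show that the answer to the first question is no. There are endmember matrices with $\rho(W)\ge\rho$ for which every reduction loses a factor of order $r^{1/2-C\rho}$, where $C$ is an absolute constant. The loss cannot be avoided by replacing the SVD with another linear map.

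Second, we show that this exponent is correct up to the value of $C$. A weighted least-squares reduction always loses at most a factor of order $r^{1/2-\rho/5}$.

Third, we show that the loss limits abundance estimation from the reduced data, even by nonlinear methods. We also deduce the growth rate of projection constants of isomorphic copies of $\ell_1^r$ in $L_1$.

Section 2 formulates the problem and reviews known bounds. Section 3 states the results and discusses prior work, and Section 4 concludes. The proofs are in Appendices A–C.

### Notation

All spaces are real. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $e_j$ for the $j$th unit vector. The Euclidean length of $x$ is $|x|$. For a matrix $F$, $\|F\|_1$ is the largest $L_1$ norm of a column, and $\|F\|_{\max}$ is the largest absolute value of an entry. We use $\rho(F)$ for matrices of arbitrary sign. The space $\mathbb R^r$ with the $L_1$ norm is $\ell_1^r$.

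## 2. The Band Reduction Problem

### 2.1. Problem Formulation

We always have $\|BV\|_1\le\epsilon\|B\|_1$. If $\epsilon e_1,\dots,\epsilon e_d$ occur among the columns of $V$, equality holds for all $B$ simultaneously. Thus, even if $B$ is chosen with full knowledge of $W$, $H$ and $V$, the best ratio that can be guaranteed is $\epsilon\lambda(W)$, where
$$\lambda(W)=\min_{B\in\mathbb R^{r\times d},\ \det(BW)\ne0}\frac{\|B\|_1}{\rho(BW)}=\min\{\|B\|_1: BW=I\}.\tag{2.1}$$
For the second equality, note that $\rho(BW)=1/\|(BW)^{-1}\|_1$, and replace $B$ by $(BW)^{-1}B$. We use (2.1) for every matrix with linearly independent columns.

Before the reduction the ratio is $\epsilon/\rho(W)$, and clearly $\lambda(W)\ge1/\rho(W)$.

**Problem 2.1.** For fixed $\rho\in(0,1]$, determine the growth in $r$ of
$$\Lambda(r,\rho)=\sup\{\lambda(W): W\text{ is an endmember matrix with }r\text{ columns and }\rho(W)\ge\rho\}.$$

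### 2.2. Review of Known Bounds

Kleinberg and Sandler [11] showed that $W$ has a left inverse $B$ with $\|B\|_{\max}\le1/\rho(W)$. Arora et al. [1] developed this idea for inference in topic models. This bound controls the error in each abundance separately, but for the total error it gives only $\lambda(W)\le r/\rho(W)$.

More is known from Banach space theory. If $BW=I$, then $WB$ is a projection of $\ell_1^d$ onto the range of $W$, and every such projection has this form. The least norm of a projection therefore lies between $\rho(W)\lambda(W)$ and $\lambda(W)$. Three classical results translate as follows.

- The Kadec–Snobar theorem [9] gives $\Lambda(r,\rho)\le\sqrt r/\rho$.
- Dor [5] proved that $\Lambda(r,\rho)$ is bounded in $r$ when $\rho>1/\sqrt2$.
- Bourgain [3] constructed uniformly isomorphic copies of $\ell_1^r$ in $L_1$ with unbounded projection constants. Hence $\lambda$ can be unbounded at a fixed small $\rho$, at least for matrices with signs.

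Bourgain's result is the closest to ours, and we believe that the Banach space form of the growth question goes back to his paper. We know of no earlier lower bound that grows as a power of $r$. We also know of no upper bound with exponent below $1/2$ that holds for every $\rho>0$.

## 3. Theoretical Results on Band Reduction

### 3.1. Main Theorem

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for all $\rho\in(0,1]$ and $r\ge1$.*

*(a) Let $F\in\mathbb R^{d\times r}$ satisfy $\|F\|_1\le1$ and $\rho(F)\ge\rho$. There is a positive diagonal matrix $D$ such that the left inverse $B=(F^\top DF)^{-1}F^\top D$ satisfies*
$$\|B\|_1\le60\,\rho^{-2}\,r^{1/2-\rho/5}.$$

*(b) There is an endmember matrix $W$ with $r$ columns and $\rho(W)\ge\rho$ such that*
$$\lambda(W)\ge c(\rho)\,r^{1/2-C\rho},$$
*where $c(\rho)>0$ depends only on $\rho$.*

Parts (a) and (b) are proved in Appendices A and B. Together they give
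$$\Lambda(r,\rho)=r^{1/2-\Theta(\rho)},$$
up to factors depending only on $\rho$. Any fixed conditioning improves on the Kadec–Snobar exponent, and the improvement is proportional to $\rho$.

**Corollary 3.2.** *Fix $K\ge1$. Among subspaces of $L_1[0,1]$ at Banach–Mazur distance at most $K$ from $\ell_1^r$, the supremum of the relative projection constants is $r^{1/2-\Theta(1/K)}$, up to factors depending only on $K$.*

### 3.2. Consequences for Unmixing

If $B$ attains the minimum on the right of (2.1), then $BA=H+BV$ follows the signal model with endmember matrix $I$ and noise level $\epsilon\lambda(W)$. The theorem of [13] therefore applies to the reduced image when $\epsilon<1/(9\lambda(W))$. No reduction guarantees its hypothesis over a larger range.

The next result shows that a large $\lambda(W)$ reflects an actual loss of information.

**Proposition 3.3.** *Let $W$ be an endmember matrix with $\rho(W)>0$ and $\lambda(W)>1$. For every $B\in\mathbb R^{r\times d}$, there are abundance vectors $h,h'$ with disjoint supports and a vector $v$ such that*
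$$B(Wh+v)=B(Wh'-v),\qquad\|v\|_1\le\frac4{\lambda(W)-1}.$$

Corollary 3.2 and Proposition 3.3 are proved in Appendix C. From an unreduced pixel, $L_1$ regression on $W$ recovers the abundance vector with error at most $2\epsilon/\rho(W)$. Now take $W$ from Theorem 3.1(b), with $\rho<1/(2C)$, and let $\epsilon=4/(\lambda(W)-1)$. As $r$ grows, the error before reduction tends to zero. After any fixed reduction, every estimator has worst-case $L_1$ error at least $1$.

**Remark 3.4.** Retaining a pixel near each endmember is a weaker requirement, and some reduction meets it without any loss in $r$. Write $\rho=\rho(W)$, let $B_0$ be the left inverse of [11], and put $B=B_0+r^{-1}\mathbf 1(\mathbf 1^\top-\mathbf 1^\top B_0)$. Then $BW=I$, $\mathbf 1^\top B=\mathbf 1^\top$ and $\|B\|_{\max}\le3/\rho$.

Let $\epsilon<\rho/16$, and let $a_i$ denote the columns of $A$. Every set of columns generating $\operatorname{cone}(BA)$ contains a maximizer $i$ of $e_j^\top Ba_i/\mathbf 1^\top a_i$. Comparison with a pure pixel gives
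$$H(j,i)\ge\frac{1-\epsilon}{1+\epsilon}\Big(1-\frac{3\epsilon}\rho\Big)-\frac{3\epsilon}\rho\ge1-\frac{8\epsilon}\rho,$$
so $\|We_j-a_i\|_1\le(16/\rho+1)\epsilon$. Thus band reduction can preserve the endmember pixels even when it must destroy the abundances.

### 3.3. Discussion on Prior Work

The proof of part (a) first finds weights that turn $L_1$ conditioning into Euclidean conditioning. This is a change of density in the spirit of Lewis [12] and Johnson and Jones [8]. It then expands an inverse in Chebyshev polynomials. Polynomial approximation of inverses is used in this way by Demko, Moss and Smith [4], and the effect resembles Shneiberg's extrapolation of invertibility [15].

The proof of part (b) places sparse random orthogonal matrices along the edges of a tree. Its uncertainty principle is modeled on Kashin's theorem [10] and uses Maurey's sampling argument [14]. Expansion was used to control sparse vectors by Guruswami, Lee and Razborov [6]. Our test vectors resemble the tree vectors of Guruswami, Manohar and Mosheiff [7]. Finally, Lemma B.6 combines a noise operator with sums of independent copies, an idea that we take from Bourgain [3].

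## 4. Concluding Remarks

We have determined the worst-case cost of reducing an image to $r$ bands, up to the constant multiplying $\rho$ in the exponent. The result is asymptotic in $r$. Our constant $C$ is very large, so the lower bound makes no prediction for benchmark scenes with three to six endmembers. The weights in Theorem 3.1(a) depend on $W$, and choosing them from the image alone is a further problem. It would also be useful to know how quickly the loss decreases when more than $r$ bands are kept.

## Appendix A. Analysis of the Weighted Least-Squares Reduction

Let $F$ be as in Theorem 3.1(a). Zero rows play no role, so we delete them. For a positive probability vector $p\in\mathbb R^r$, put
$$q_i=\sum_j|F(i,j)|\,p_j,\qquad D_p=\operatorname{diag}(p),\qquad D_q=\operatorname{diag}(q).$$
Then $q_i>0$ and $\sum_iq_i\le1$.

### A.1. Proof of Theorem 3.1(a)

The weights come from the following proposition.

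**Proposition A.1.** *There is a probability vector $p$, with $p_j\ge1/(2r)$ for all $j$, such that*
$$F^\top D_q^{-1}F\succeq\tfrac12\rho^2D_p^{-1}.$$

*Proof of Theorem 3.1(a).* Take this $p$, and let $R=D_pF^\top D_q^{-1}$ and $S=RF$. By the definition of $q$, we have $\|R\|_1=1$, and so $\|S\|_1\le1$. For $D=D_q^{-1}$, the matrix in the theorem is $B=S^{-1}R$. It suffices to bound $\|S^{-1}\|_1$.

Put $\sigma=\rho/2$. The matrix $S$ is self-adjoint for the inner product $x^\top D_p^{-1}y$. By Proposition A.1 and $\|S\|_1\le1$, its eigenvalues lie in $[\sigma^2,1]$. Hence
$$Y=\frac{(1+\sigma^2)I-2S}{1-\sigma^2}$$
has eigenvalues in $[-1,1]$. Let $T_m$ be the Chebyshev polynomials, and let $\theta=(1-\sigma)/(1+\sigma)\le e^{-\rho}$. The identity
$$1+2\sum_{m\ge1}\theta^mT_m(y)=\frac{1-\theta^2}{1-2\theta y+\theta^2}\qquad(|y|\le1)$$
gives
$$S^{-1}=\frac1\sigma\Big(I+2\sum_{m\ge1}\theta^mT_m(Y)\Big).\tag{A.1}$$

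We bound $\|T_m(Y)\|_1$ in two ways. First, $\sigma\le1/2$ implies $\|Y\|_1\le13/3$. The recurrence $T_{m+1}(y)=2yT_m(y)-T_{m-1}(y)$ then gives $\|T_m(Y)\|_1\le9^m$.

Second, $T_m(Y)$ is a contraction for the norm $(x^\top D_p^{-1}x)^{1/2}$. This norm is at least $\|x\|_1$ by the Cauchy–Schwarz inequality, and it is at most $\sqrt{2r}$ at each $e_j$. Thus $\|T_m(Y)\|_1\le\sqrt{2r}$.

Take the geometric mean of the two bounds, with weights $2\rho/5$ and $1-2\rho/5$. Since $\frac25\ln9<0.88$,
$$\theta^m\|T_m(Y)\|_1\le e^{-0.12\rho m}(2r)^{1/2-\rho/5}.$$
We have $\sum_{m\ge0}e^{-0.12\rho m}\le10/\rho$. Therefore (A.1) gives $\|S^{-1}\|_1\le40\rho^{-2}(2r)^{1/2-\rho/5}$, which implies the claim. ∎

### A.2. Proof of Proposition A.1

Let $\mathcal P$ be the set of probability vectors with entries at least $1/(2r)$. Let $\mathcal S$ be the set of positive semidefinite $r\times r$ matrices of trace one. For $\Sigma\in\mathcal S$, put $a_j=\Sigma(j,j)^{1/2}$, and define $\pi(\Sigma)\in\mathcal P$ by
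$$\pi(\Sigma)_j=\frac{a_j}{2\sum_la_l}+\frac1{2r}.$$
Let $M(p)=F^\top D_q^{-1}F-\frac12\rho^2D_p^{-1}$, which is continuous on $\mathcal P$. The correspondence
$$(p,\Sigma)\mapsto\{\pi(\Sigma)\}\times\operatorname*{argmin}_{\Sigma'\in\mathcal S}\operatorname{tr}(M(p)\Sigma')$$
on $\mathcal P\times\mathcal S$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(p,\Sigma)$. At this point, $\operatorname{tr}(M(p)\Sigma)$ is the smallest eigenvalue of $M(p)$.

Put $b_i=(F\Sigma F^\top)(i,i)^{1/2}$. Averaging $\|Fx\|_1\ge\rho\|x\|_1$ over a centered Gaussian vector with covariance $\Sigma$ gives $\sum_ib_i\ge\rho\sum_ja_j$. By the Cauchy–Schwarz inequality and $p=\pi(\Sigma)$,
$$\operatorname{tr}(M(p)\Sigma)=\sum_i\frac{b_i^2}{q_i}-\frac{\rho^2}2\sum_j\frac{a_j^2}{p_j}\ge\Big(\sum_ib_i\Big)^2-\rho^2\Big(\sum_ja_j\Big)^2\ge0.\qquad∎$$

## Appendix B. Analysis of Endmember Matrices That Resist Reduction

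The matrix we construct checks that a vector is propagated correctly through a tree of sparse orthogonal maps, and records what reaches the leaves. The tree branches once every $\tau$ steps. This yields conditioning of order $1/\tau$, at the cost of a constant factor per branching. On the other hand, a unit vector placed at the root is almost flat when it reaches the leaves. This forces every left inverse to have a large norm.

Let $N$ be a multiple of $64$, and let $\mathcal X=(\mathbb R^k)^N$. A vector $x\in\mathcal X$ has blocks $x(1),\dots,x(N)$, and we put
$$\|x\|=\sum_{i=1}^N|x(i)|.$$
A *shuffle* is a random map $x\mapsto(G_ix(\pi(i)))_{i\in[N]}$. Here $\pi$ is a uniform permutation, the $G_i$ are Haar-distributed orthogonal $k\times k$ matrices, and all are independent.

Divide $[N]$ into consecutive groups of $64$ indices. Let $\Phi$ act on the blocks of each group by a fixed symmetric orthogonal Hadamard matrix, whose entries are $\pm1/8$. A *layer* is a random orthogonal map
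$$U=\Pi\Phi\Pi',$$
where $\Pi$ and $\Pi'$ are independent shuffles. The transpose of a layer has the same distribution as a layer. Each block column of $U$ or $U^\top$ has $64$ nonzero blocks, each equal to $1/8$ times an orthogonal matrix. In particular, $\|Ux\|\le8\|x\|$ and $\|U^\top x\|\le8\|x\|$.

### B.1. Proof of Theorem 3.1(b)

We use three propositions, which are proved in Sections B.2–B.4. Given layers $U_1,\dots,U_{2\tau}$ and vectors $x_0,\dots,x_{2\tau}\in\mathcal X$, write
$$\Delta=\|x_0\|+\|x_{2\tau}\|+\sum_{t=1}^{2\tau}\|x_t-U_tx_{t-1}\|.$$

**Proposition B.1.** *There is an absolute constant $C_1$ with the following property. For every integer $\tau\ge1$ there is a $k$ such that, for all sufficiently large $N$, independent layers $U_1,\dots,U_{2\tau}$ satisfy, with probability at least $1/2$,*
$$\max_t\|x_t\|\le C_1\Delta\qquad\text{for all }x_0,\dots,x_{2\tau}\in\mathcal X.\tag{B.1}$$

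**Proposition B.2.** *Let $q\ge4$ be even and $N\ge64^2$. If $P$ is a product of at least $\log_2N$ independent layers, then*
$$\mathbb E\|P\|_{\max}\le C(q,k)\,N^{-1/2+2/q}.$$

The Euclidean blocks are what allows $C_1$ to be independent of $\tau$. The third proposition replaces them by $L_1$ blocks.

**Proposition B.3.** *There is an absolute constant $C_2$ such that, for every $k$, there are matrices $J\in\mathbb R^{M\times k}$ and $Q\in\mathbb R^{M'\times M}$ with the following properties.*

*(a) $|a|/C_2\le\|Ja\|_1\le C_2|a|$ for all $a\in\mathbb R^k$.*

*(b) For every orthogonal $G\in\mathbb R^{k\times k}$, there is a matrix $\hat G$ with $\hat GJ=JG$ and $\|\hat G\|_1\le C_2$.*

*(c) $QJ=0$, $\|Q\|_1\le C_2$, and $\min_a\|y-Ja\|_1\le C_2\|Qy\|_1$ for all $y\in\mathbb R^M$.*

*Proof of Theorem 3.1(b).* Fix $\tau$. Take $k$ from Proposition B.1, and $J,Q$ from Proposition B.3. Let $\ell$ be a large integer and put $N=2^{\ell\tau}$. Numbered constants are absolute. The positive constants $c_\tau$ and $C_\tau$ depend only on $\tau$ and may change from line to line.

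**Step 1: passing to $L_1$ blocks.** Let $J$ and $Q$ act blockwise. For a layer $U$, define $\hat U$ by replacing each nonzero block $G/8$ with $\hat G/8$. Then $\hat UJ=JU$ and $\|\hat U\|_1\le8C_2$.

Suppose that (B.1) holds. Given $y_0,\dots,y_{2\tau}\in(\mathbb R^M)^N$, write $y_t=Jx_t+u_t$ with $\|u_t\|_1\le C_2\|Qy_t\|_1$. Then
$$J(x_t-U_tx_{t-1})=(y_t-\hat U_ty_{t-1})-u_t+\hat U_tu_{t-1}.$$
Applying (B.1) and Proposition B.3(a), we obtain, for some $C_3\ge1$,
$$\max_t\|y_t\|_1\le C_3\Big(\|y_0\|_1+\|y_{2\tau}\|_1+\sum_{t=1}^{2\tau}\|y_t-\hat U_ty_{t-1}\|_1+\sum_{t=0}^{2\tau}\|Qy_t\|_1\Big).\tag{B.2}$$

**Step 2: the matrix and its conditioning.** Draw independent layers $U^{(s)}_t$ for $0\le s<\ell$ and $t\in[2\tau]$. Let $\mathcal E$ be the event that (B.1) holds for every $s$. Its probability is at least $2^{-\ell}$, and we work on this event.

The input $y$ of our matrix $F$ consists of vectors $y_{w,t}\in(\mathbb R^M)^N$, where $w$ is a binary word of length less than $\ell$ and $0\le t\le2\tau$. Put $g=2C_3$. For each such word $w$, of length $s$, the output $Fy$ contains:

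- the propagation errors $y_{w,t}-\hat U^{(s)}_ty_{w,t-1}$, for $t\in[2\tau]$;
- the checks $Qy_{w,t}$, for $0\le t\le2\tau$;
- the two links $g\,y_{w,0}-y_{w0,\tau}$ and $g\,y_{w,2\tau}-y_{w1,\tau}$.

In the links, vectors indexed by words of length $\ell$ are taken to be zero. Thus each end of a path feeds the middle of a new path. We have $1\le\|F\|_1\le C_4:=1+9C_2+g$.

Let $m_w=\max_t\|y_{w,t}\|_1$, and let $f_w$ be the total $L_1$ norm of the outputs belonging to $w$. Bounding the two ends in (B.2) by means of the links gives
$$m_w\le\tfrac12(m_{w0}+m_{w1})+C_3f_w.$$
Summing over $w$ gives $\sum_wm_w\le2C_3\|Fy\|_1$. Since $\|y\|_1\le3\tau\sum_wm_w$,
$$\rho(F)\ge\frac1{6C_3\tau}.\tag{B.3}$$
The matrix $F$ has $r_\ell=(2^\ell-1)(2\tau+1)NM$ columns and at most $C_\tau2^\ell N$ rows.

**Step 3: left inverses are large.** For $a\in\mathcal X$, put $x_{\emptyset,\tau}=a$. Define all other $x_{w,t}$ by
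$$x_{w,t}=U^{(s)}_tx_{w,t-1},\qquad x_{w0,\tau}=g\,x_{w,0},\qquad x_{w1,\tau}=g\,x_{w,2\tau},$$
where $s$ is the length of $w$ and the first relation is solved in both directions from $t=\tau$. Define the matrix $X$ by $Xa=(Jx_{w,t})_{w,t}$.

All outputs in $FXa$ vanish, except for the $2^\ell$ links at the last level. These equal $g^\ell JP_wa$ for $w\in\{0,1\}^\ell$, where each $P_w$ is distributed as a product of $\ell\tau=\log_2N$ independent layers.

Apply Proposition B.2 with $q=4\tau$, so that $N^{2/q}\le2^\ell$. Summing over $w$ and conditioning on $\mathcal E$ each cost a further factor of at most $2^\ell$. Hence
$$\mathbb E\Big[\max_w\|P_w\|_{\max}\ \Big|\ \mathcal E\Big]\le C_\tau8^\ell N^{-1/2}.$$
We can therefore fix an outcome in $\mathcal E$ for which
$$\|FX\|_{\max}\le C_\tau(8g)^\ell N^{-1/2}.$$

Let $Z$ be the matrix that selects $y_{\emptyset,\tau}$ and applies a fixed left inverse of $J$ to each block. Then $ZX=I$ and $\|Z\|_1\le C_\tau$. If $BF=I$, the bound on the number of rows of $F$ gives
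$$Nk=\operatorname{tr}(ZB\cdot FX)\le C_\tau2^\ell N\,\|ZB\|_1\|FX\|_{\max}.$$
With $C_5=\log_2(16g)$, it follows that
$$\lambda(F)\ge c_\tau(16g)^{-\ell}N^{1/2}=c_\tau N^{1/2-C_5/\tau}.\tag{B.4}$$

**Step 4: nonnegativity.** Replace $F$ by $F/C_4$. This preserves (B.4) and divides (B.3) by $C_4$. Write $F=F^+-F^-$ in terms of its positive and negative parts. Let $E$ be diagonal with entries $2-\|Fe_j\|_1\ge1$, and put
$$W=\frac12\begin{pmatrix}F^+&F^-\\F^-&F^+\\E&E\end{pmatrix}.$$
This is an endmember matrix with $2r_\ell$ columns. Subtracting its second block row from its first gives
$$\|W(x,x')\|_1\ge\tfrac12\big(\|F(x-x')\|_1+\|x+x'\|_1\big)\ge\tfrac12\rho(F)\big(\|x\|_1+\|x'\|_1\big).$$
Thus $\rho(W)\ge c_0/\tau$, where $c_0=1/(12C_3C_4)$.

Also, $W(x,-x)=\frac12(Fx,-Fx,0)$. If $BW=I$, the map taking $v$ to the first half of $\frac12B(v,-v,0)$ is therefore a left inverse of $F$, with norm at most $\|B\|_1$. Hence $\lambda(W)\ge\lambda(F)$.

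**Step 5: choice of parameters.** Put $C=2(C_5+1)/c_0$. If $C\rho\ge1/2$, the identity matrix proves the claim. Otherwise take $\tau=\lfloor c_0/\rho\rfloor\ge c_0/(2\rho)$, so that $\rho(W)\ge\rho$.

For large $r$, choose the largest $\ell$ with $2r_\ell\le r$. Then $r<2r_{\ell+1}\le C_\tau N^{1+1/\tau}$. Enlarge $W$ to $r$ columns by taking its direct sum with an identity matrix, which decreases neither $\rho(W)$ nor $\lambda(W)$. Since
$$\frac12-\frac{C_5}\tau\ge\Big(1+\frac1\tau\Big)\Big(\frac12-\frac{C_5+1}\tau\Big)\ge\Big(1+\frac1\tau\Big)\Big(\frac12-C\rho\Big),$$
inequality (B.4) gives $\lambda(W)\ge c(\rho)r^{1/2-C\rho}$. The finitely many remaining values of $r$ are covered by $W=I$, after decreasing $c(\rho)$. ∎

### B.2. Proof of Proposition B.1

Put $\beta=(64e)^{-3}$ and $\eta=\beta/256$. The first lemma controls the largest $\beta N$ blocks of a vector, and the second controls the remaining blocks.

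**Lemma B.4.** *Let $U,U'$ be independent layers. With probability at least $1-2/(\beta N)$,*
$$\sum_{i\in\mathcal I}|x(i)|\le\tfrac14\big(\|Ux\|+\|U'x\|\big)$$
*for all $x\in\mathcal X$ and all $\mathcal I\subset[N]$ with $|\mathcal I|\le\beta N$.*

*Proof.* Each layer partitions the input indices into $N/64$ labeled groups, on which the Hadamard matrix acts. The two partitions are independent and uniform. Within a group, each input block has length at most $1/8$ of the sum of the lengths of the output blocks. Hence
$$\|Ux\|+\|U'x\|\ge8\sum_{\mathcal G}\max_{i\in\mathcal G}|x(i)|,\tag{B.5}$$
where $\mathcal G$ ranges over the $N/32$ groups of both partitions.

Suppose that a set $\mathcal I$ with $|\mathcal I|\le\beta N$ meets exactly $v<|\mathcal I|/2$ groups. Then at least $2v$ indices have both of their groups among these $v$ groups. For a given $v$, the probability that such a family of groups exists is at most
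$$\binom{N/32}v\binom{64v}{2v}\Big(\frac{64v}N\Big)^{2v}\le\Big(\frac v{2\beta N}\Big)^v\le\frac{v\,2^{-v}}{\beta N}.$$
The sum over $1\le v\le\beta N$ is at most $2/(\beta N)$.

Outside this event, apply Hall's theorem with two copies of each group. It assigns each index of $\mathcal I$ to a group containing it, using each group at most twice. The claim follows from (B.5). ∎

**Lemma B.5.** *Let $k$ satisfy $k\ge32/\beta$ and $(e^2/5)^k\ge4e\tau/\eta$, and fix $0<t<2\tau$. With probability tending to $1$ as $N\to\infty$, every sequence with $\Delta\le\eta N$ has $|x_t(i)|>1$ for at most $\beta N$ indices $i$.*

*Proof.* Put $z_0=x_0$ and $z_s=x_s-U_sx_{s-1}$. Solving from the two ends gives
$$x_t=\sum_{s=0}^tU_t\cdots U_{s+1}z_s=U_{t+1}^\top\cdots U_{2\tau}^\top x_{2\tau}-\sum_{s=t+1}^{2\tau}U_{t+1}^\top\cdots U_s^\top z_s.$$
Each of the two expressions applies at most $2\tau$ different orthogonal maps to vectors of total norm at most $\Delta$.

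Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. The unit ball lies in $2\operatorname{conv}\mathcal N$. Consider the vectors of $\mathcal X$ that have a single nonzero block, belonging to $\mathcal N$. Let $\mathcal A$ and $\mathcal A'$ be their images under the maps of the first and second expression, respectively. Each set has at most $2\tau N5^k$ elements, all of Euclidean length one, and
$$x_t\in(2\eta N\operatorname{conv}\mathcal A)\cap(2\eta N\operatorname{conv}\mathcal A').$$

Let $m=\lceil\eta N\rceil$, which is at most $2\eta N$ for large $N$. Let $\mathcal Y$ consist of the averages of $m$ elements of $2\eta N\mathcal A$, with repetition allowed, and define $\mathcal Y'$ likewise. The average of $m$ independent samples from a convex representation of $x_t$ has mean squared error at most $(2\eta N)^2/m\le4\eta N$. So $x_t$ is within Euclidean distance $2\sqrt{\eta N}$ of both $\mathcal Y$ and $\mathcal Y'$. Moreover,
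$$|\mathcal Y|,\ |\mathcal Y'|\le\binom{2\tau N5^k+m}m\le\Big(\frac{4e\tau5^k}\eta\Big)^m\le e^{4\eta kN}.$$

Replace $U_{t+1}$ by $U_{t+1}D^\top$, where $D$ is block diagonal with new independent Haar orthogonal blocks $D_i$. The joint distribution of the layers is unchanged. The set $\mathcal Y$ stays the same, while $\mathcal Y'$ becomes $D\mathcal Y'$. We condition on everything except $D$.

Suppose that more than $\beta N$ blocks of some admissible $x_t$ have length greater than $1$. Choose approximations $y$ and $Dy'$ as above, with $y\in\mathcal Y$ and $y'\in\mathcal Y'$. Each differs from $x_t$ by more than $1/2$ in at most $16\eta N$ blocks. Hence, for at least $\beta N/2$ indices $i$, both $y(i)$ and $D_iy'(i)$ are nonzero and make an angle of at most $\pi/6$ with $x_t(i)$. The angle between them is then at most $\pi/3$.

For fixed $y,y'$ and $i$, this last event has probability at most $e^{-k/8}$, by the spherical cap bound [2, Lemma 2.2]. These events are independent over $i$. A union bound over $y$, $y'$ and the set of indices bounds the failure probability by
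$$e^{8\eta kN}\,2^N\,e^{-\beta kN/16}=2^Ne^{-\beta kN/32}\le(2/e)^N.\qquad∎$$

*Proof of Proposition B.1.* Choose $k$ as in Lemma B.5. For each $0<t<2\tau$, apply that lemma, and apply Lemma B.4 to $U_t^\top$ and $U_{t+1}$. For large $N$, all the conclusions hold together with probability at least $1/2$.

If $\Delta=0$, all $x_t$ vanish. Otherwise, rescaling shows that at most $\beta N$ blocks of $x_t$ are longer than $\Delta/(\eta N)$. Therefore
$$\|x_t\|\le\frac\Delta\eta+\frac14\big(\|U_t^\top x_t\|+\|U_{t+1}x_t\|\big).$$
Since $U_t^\top x_t=x_{t-1}+U_t^\top z_t$ and $U_{t+1}x_t=x_{t+1}-z_{t+1}$, we get
$$\|x_t\|\le\Big(\frac1\eta+2\Big)\Delta+\frac12\max_s\|x_s\|.$$
This also holds at $t=0$ and $t=2\tau$. Taking the maximum over $t$ proves (B.1) with $C_1=2/\eta+4$. ∎

### B.3. Proof of Proposition B.2

Put $\mu_p(x)=N^{-1}\sum_i|x(i)|^p$. Suppose that $\mu_2(x)=1$, a property that every layer preserves. Then $\mu_q(x)\ge1$, and Hölder's inequality gives
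$$\mu_p(x)\le\mu_q(x)^{(p-2)/(q-2)}\qquad(2\le p\le q).\tag{B.6}$$
By the definition of a layer,
$$\mathbb E\,\mu_q(Ux)=8^{-q}\,\mathbb E\Big|\sum_{l=1}^{64}G_lx(\pi(l))\Big|^q.$$

Expand the right side into products of $q/2$ inner products. Each $G_l$ has a symmetric distribution, so only products in which every $l$ occurs an even number $q_l$ of times contribute. Such a product is at most $\prod_l|x(\pi(l))|^{q_l}$.

The products involving a single $l$ contribute $8^{2-q}\mu_q(x)$ in total. For the others, note that $64$ independent uniform indices are distinct with probability at least $1/2$. Thus each of the other products has expectation at most
$$2\prod_{l:\,q_l>0}\mu_{q_l}(x)\le2\mu_q(x)^{(q-4)/(q-2)},$$
by (B.6). This exponent is less than one, and $8^{2-q}<2^{1-q/2}$. Hence there is a constant $b_q$ such that
$$\mathbb E\,\mu_q(Ux)\le2^{1-q/2}\mu_q(x)+b_q.$$

Start from $x=\sqrt N\,e_j$, for which $\mu_q(x)=N^{q/2-1}$. After at least $\log_2N$ steps, $\mathbb E\,\mu_q(Px)\le1+2b_q$. Summing over the $Nk$ columns of $P$ gives
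$$\mathbb E\|P\|_{\max}^q\le(1+2b_q)\,k\,N^{2-q/2}.$$
Jensen's inequality completes the proof. ∎

### B.4. Proof of Proposition B.3

We first work in Gaussian space and then discretize. Let $\xi,\xi',\xi_1,\dots,\xi_{16}$ be independent standard Gaussian vectors in $\mathbb R^k$. Let $\mathcal L$ be the space of odd integrable functions, with norm $\|f\|_{L_1}=\mathbb E|f(\xi)|$. It is isometric to an $L_1$ space over a half-space. The linear functions $\varphi_a(\xi)=a^\top\xi$ satisfy $\|\varphi_a\|_{L_1}=\sqrt{2/\pi}\,|a|$.

Define the noise operator $Tf(\xi)=\mathbb E_{\xi'}f(\xi/2+\sqrt3\,\xi'/2)$. It is self-adjoint, preserves oddness, and is a contraction on $L_1$ and $L_\infty$. It multiplies Hermite polynomials of degree $m$ by $2^{-m}$. Put
$$Q_1f=Tf-\tfrac12f,\qquad Q_2f=\frac14\sum_{i=1}^{16}f(\xi_i)-f\Big(\frac14\sum_{i=1}^{16}\xi_i\Big).$$
These operators vanish on linear functions, and their $L_1$ operator norms are at most $3/2$ and $5$.

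**Lemma B.6.** *Every $f\in\mathcal L$ satisfies*
$$\min_a\|f-\varphi_a\|_{L_1}\le6\|Q_1f\|_{L_1}+2\|Q_2f\|_{L_1}.$$

*Proof.* Subtracting a nearest linear function, we may assume that the minimum equals $\|f\|_{L_1}$. By the Hahn–Banach theorem, there is a function $s$ with $|s|\le1$ and $\mathbb E[fs]=\|f\|_{L_1}$ that is orthogonal to all linear functions. We may replace $s$ by its odd part.

The Hermite expansion of $s$ then has only degrees three and higher. Thus $v=Ts$ is odd, $|v|\le1$, and $\mathbb Ev^2\le1/64$. Also,
$$\mathbb E[fv]=\mathbb E[s\,Tf]\ge\tfrac12\|f\|_{L_1}-\|Q_1f\|_{L_1}.\tag{B.7}$$

Put $\psi=\arcsin v$. Then $\mathbb E\cos\psi\ge1-\mathbb Ev^2\ge63/64$, so $(\mathbb E\cos\psi)^{15}\ge3/4$. By independence and the oddness of $\psi$,
$$\mathbb E\Big[\frac14\sum_if(\xi_i)\cdot\sin\Big(\sum_i\psi(\xi_i)\Big)\Big]=4\,\mathbb E[fv]\,(\mathbb E\cos\psi)^{15}.$$
The left side is at most $\|f\|_{L_1}+\|Q_2f\|_{L_1}$. Hence $3\,\mathbb E[fv]\le\|f\|_{L_1}+\|Q_2f\|_{L_1}$. Combining this with (B.7) proves the lemma. ∎

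The next fact is standard, and we include its short proof.

**Lemma B.7.** *Let $\mathcal V$ be a finite-dimensional subspace of $L_1(\nu)$, where $\nu$ is a finite measure. There are linear maps $\alpha:L_1(\nu)\to\ell_1^M$ and $\omega:\ell_1^M\to L_1(\nu)$, each of norm at most $2$, such that $\alpha\omega=I$ and $\omega\alpha f=f$ for all $f\in\mathcal V$.*

*Proof.* Let $P_0$ be a bounded projection onto $\mathcal V$. Choose a conditional expectation $P_1$, with respect to a finite partition, such that $\|(P_1-I)P_0\|\le1/2$. Its range is isometric to some $\ell_1^M$. The operator $R=I+(P_1-I)P_0$ and its inverse have norm at most $2$, and $R=P_1$ on $\mathcal V$. Take $\alpha=P_1R$, and let $\omega$ be the restriction of $R^{-1}$ to the range of $P_1$. ∎

*Proof of Proposition B.3.* Apply Lemma B.7 to the linear functions in $\mathcal L$, obtaining $\alpha$ and $\omega$. Put
$$Ja=\alpha\varphi_a,\qquad\hat Gy=\alpha\big((\omega y)\circ G^\top\big).$$
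Since $\omega Ja=\varphi_a$ and $\varphi_a\circ G^\top=\varphi_{Ga}$, parts (a) and (b) follow.

Apply Lemma B.7 again to the range of $(Q_1,Q_2)\omega$, in the $L_1$ direct sum of the two target spaces. Call the first resulting map $\alpha'$, and put $Q=\alpha'(Q_1,Q_2)\omega$. Then $QJ=0$ and $\|Q\|_1\le26$. By Lemma B.6,
$$\min_a\|y-Ja\|_1\le2\min_a\|\omega y-\varphi_a\|_{L_1}\le12\|(Q_1,Q_2)\omega y\|_{L_1}\le24\|Qy\|_1.$$
Thus $C_2=26$ suffices. ∎

## Appendix C. Analysis of the Consequences

*Proof of Corollary 3.2.* For the lower bound, take $W$ from Theorem 3.1(b) with $\rho=1/K$, and embed $\ell_1^d$ isometrically in $L_1[0,1]$. A projection onto the range of $W$ restricts to a projection on $\ell_1^d$, so its norm is at least $\lambda(W)/K$.

For the upper bound, let $\iota:\ell_1^r\to L_1[0,1]$ satisfy $\|x\|_1/K\le\|\iota x\|_{L_1}\le\|x\|_1$. Apply Lemma B.7 to its range, and put $F=\alpha\iota/2$. Then $\|F\|_1\le1$ and $\rho(F)\ge1/(4K)$. If $B$ is the left inverse from Theorem 3.1(a), then $\iota B\alpha/2$ is a projection onto the range of $\iota$. Its norm is at most $960K^2r^{1/2-1/(20K)}$. ∎

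*Proof of Proposition 3.3.* Let $\mathcal Z=\{x\in\mathbb R^r:\mathbf 1^\top x=0\}$. Every $x\in\mathcal Z$ with $\|x\|_1=2$ has the form $h-h'$, for abundance vectors with disjoint supports. If $BW$ is not injective on $\mathcal Z$, the claim therefore holds with $v=0$.

Otherwise $BW\mathcal Z$ is a hyperplane in $\mathbb R^r$. Its preimage under $B$ is $\mathcal U=\{u:b^\top u=0\}$ for some $b\in\mathbb R^d$. There is a projection $P$ onto $\mathcal U$ with $\|P\|_1\le2$. Indeed, take $P=I$ if $b=0$, and otherwise take $Pu=u-(b^\top u/b_i)e_i$ with $|b_i|$ maximal.

Define $L:\mathcal U\to\mathcal Z$ by $BWLu=Bu$, and let $\|L\|$ be its $L_1$ operator norm. Since $LWx=x$ on $\mathcal Z$ and $\mathbf 1^\top W=\mathbf 1^\top$, the map
$$u\mapsto LP\big(u-(\mathbf 1^\top u)We_1\big)+(\mathbf 1^\top u)e_1$$
is a left inverse of $W$. Its norm is at most $4\|L\|+1$, so $\|L\|\ge(\lambda(W)-1)/4$.

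Choose $u\in\mathcal U$ with $\|Lu\|_1=2$ and $\|u\|_1=2/\|L\|$. Writing $Lu=h-h'$ and $v=-u/2$ proves the claim. ∎
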